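# Why Clipping Only the Numerator Speeds Up Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Li observed that Adam trains transformers faster when the gradient is clipped coordinate-wise in the first moment but not in the second. We ask whether this asymmetry achieves anything that tuning Adam cannot, and prove that it does. Suppose an unknown $\varepsilon$-fraction of the coordinates has smoothness $L$, the others have smoothness $\ell\ll L$, and negative curvature is at most $\ell$. The goal is to make most coordinates of the gradient small. The best known analyses of sign and adaptive methods give an iteration count proportional to the average smoothness $\ell+\varepsilon L$. We show that clipping the numerator improves this to $\ell+\varepsilon^4L$. If the denominator averages absolute values instead of squares, it improves to $\ell$, which is optimal among deterministic gradient methods. In contrast, Adam with no clipping, or with both moments clipped, pays $\Omega(\sqrt{\varepsilon L\ell})$ at any fixed momentum, whatever its other constant hyperparameters, even on convex functions.

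## 1 Introduction

Pan and Li [1] found that much of the curvature met by SGD on transformers comes from a few coordinates. They modeled this by an $L$-smooth function whose Hessian has norm at most $\ell$ once an $\varepsilon$-fraction of "bad" coordinates is deleted. For clipped gradient descent, they proved a descent lemma with $\ell+\sqrt\varepsilon L$ in place of $L$.

Their experiments also contain an algorithm that their theory does not cover. It is Adam [2] with the clipped gradient in the numerator and the raw gradient in the denominator. It converged faster than Adam, and in their Table 1 its directional sharpness is about 400 times smaller. Adam already normalizes each coordinate, so it is not clear what clipping can add.

A one-dimensional example gives the intuition. Suppose an iterate oscillates across the minimum of $Lx^2/2$, with gradients $\pm A$. Adam's step has length about $\eta$, however large $A$ is. The product of gradient and step is then $\eta A$, which grows with $L$. If only the numerator is clipped at $\tau$, the step has length about $\eta\tau/A$, so a larger gradient produces a *smaller* step. The product is now $\eta\tau$, independent of $L$. This suggests that **each coordinate has a bounded influence on the loss**, so that a few bad coordinates cannot undo the progress of many good ones.

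Two effects complicate this picture. A bad coordinate can stay quiet until the denominator forgets it, and then cause a loss spike. A good coordinate can have one burst of large gradients, and then be damped long afterwards. The first effect calls for a long memory and the second for a short one. We control both on every trajectory, with momentum and gradient errors.

We make three contributions.

1. We prove that Adam with a clipped numerator depends on $L$ only through $\varepsilon^4L$, and that a variant removes $L$ from the leading term. The rate of the variant is set by a **quantile** of the coordinate-wise smoothness constants instead of their mean.
2. We prove a lower bound for Adam, for Adam with both moments clipped, and for clipped SGD with momentum. It shows that the improvement comes from the asymmetry.
3. We prove that the leading term for the variant is optimal, including its dependence on negative curvature.

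## 2 Related Work

**Rates Under Coordinate-wise Smoothness.** When the Hessian is dominated by $\mathrm{diag}(L_1,\dots,L_d)$, the known rates for signSGD [3], AdaGrad [4, 5] and Adam [6] are governed by $\sum_iL_i$. In our setting this gives $\ell+\varepsilon L$. These results bound the $\ell_1$ norm of the whole gradient. We allow a fraction of exceptional coordinates, and show that the sum can then be avoided. Smoothness that varies with the gradient or the loss is studied in [7, 8].

**Clipping in Adaptive Algorithms.** Clipping has mostly been analyzed as a defense against heavy-tailed noise [9, 10]. Our separation holds with exact gradients. Kim [11] shows that outliers remembered by the second moment can slow Adam down, which is the effect our Lemma 2 must control. The $p$-th moment denominator that we use is from [2, Section 7.1].

**Learning a Diagonal Preconditioner.** Multidimensional backtracking [12] and online scaling [13] compete with the best diagonal preconditioner on convex problems. They do so by an explicit search driven by hypergradients. The algorithm we study performs no such search and uses no function values.

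Several of our tools are borrowed. Evaluating a step by a later gradient is central to [13, 14]. Telescoping the logarithm of the second moment is standard [15]. The oscillation in Appendix B is in the spirit of the counterexamples to signSGD in [16]. Appendix C extends the one-dimensional resisting oracle of [17].

## 3 The Cost of Bad Coordinates

### 3.1 From Coordinate-wise Smoothness to Effective Smoothness

Let $0<\ell\le L$ and $0\le\nu\le L$. Let $B\subset[d]$ be an unknown set of at most $\varepsilon d$ *bad* coordinates, and call the others *good*. Let $D$ and $N$ be the diagonal matrices with entries $\ell$ on good coordinates, and entries $L$ and $\nu$ respectively on bad ones.

**Assumption 1.** The gradient of $f$ is Lipschitz, $f(x_1)-\inf f\le\Delta$, and almost everywhere
$$-N\preceq\nabla^2f(x)\preceq D .$$

For $\nu=L$ this is the usual coordinate-wise smoothness. A convex function that satisfies the hypothesis of [1] with a fixed deleted set satisfies it with $\nu=0$, after doubling $\ell$ and $L$.

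We call $x$ **$(\alpha,\tau)$-stationary** if fewer than $\alpha d$ coordinates of $\nabla f(x)$ have magnitude at least $\tau$. Equivalently, the threshold used in [1] to clip the top $\alpha$-fraction has fallen below $\tau$. The proof in [1] controls this quantity before it assumes that the clipped and unclipped gradients have comparable norms. We make no such assumption.

An algorithm has **effective smoothness** $L_{\rm eff}$ if it reaches such a point in $L_{\rm eff}\Delta/(d\tau^2)$ steps, up to an additive term independent of $\Delta$. In the main text, $\alpha\le1/4$ and the momentum $\beta_1$ are constants, and $\varepsilon$ is at most a small constant times $\alpha$.

### 3.2 From Directional Sharpness to the Next Gradient

For a step $x'=x-w$, the usual analysis bounds the directional sharpness term $w^\top\nabla^2f\,w$ by $w^\top Dw$. This charges $Lw_i^2$ to each bad coordinate at every step. For convex $f$ we can instead use
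$$f(x')\le f(x)-\nabla f(x')^\top w .$$
A bad coordinate now costs at most $|\partial_if(x')|\,|w_i|$. The next gradient $\partial_if(x')$ is exactly what Adam's denominator is about to record, provided it is not clipped. So a coordinate that does damage also reduces its own future steps. Lemma 1 gives the non-convex version of this inequality.

## 4 Clipping the Numerator

### 4.1 Numerator Clipping Improves Effective Smoothness

Let $\mathrm{clip}_\tau(s)=\mathrm{sgn}(s)\min\{|s|,\tau\}$. All operations below are coordinate-wise.

> **Algorithm 1** (Adam with a clipped numerator, $p\in\{1,2\}$). Set $m_0=v_0=0$. For $t=1,2,\dots$, obtain a gradient $g_t$ at $x_t$ and set
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)\,\mathrm{clip}_\tau(g_t),$$
> $$v_t=\beta_2v_{t-1}+(1-\beta_2)|g_t|^p,$$
> $$x_{t+1}=x_t-\eta\, m_t/(v_t+\lambda)^{1/p}.$$

For $p=2$ this is Algorithm 2 of [1] with a fixed threshold. One may equally use their top-$\alpha$ threshold capped at $\tau$. With exact gradients, the two rules agree until the first $(\alpha,\tau)$-stationary iterate.

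**Theorem 1 (informal).** *With suitable constant hyperparameters, Algorithm 1 has effective smoothness $O(\ell+\varepsilon\nu+\varepsilon^4L)$ for $p=2$, and $O(\ell+\varepsilon\nu)$ for $p=1$.*

The exponent 4 comes from the two effects described in Section 1. A bad coordinate spikes at most about once every $1/(1-\beta_2)$ steps, so spikes contribute $\varepsilon(1-\beta_2)L$. For $p=2$, the damping of good coordinates is affordable when $1-\beta_2\gtrsim\varepsilon^3$. For $p=1$ it is always affordable. Appendix A contains the formal statement and proof.

### 4.2 Comparison with Other Algorithms

**Theorem 2 (informal).** *Adam, Adam with both moments clipped at a fixed threshold, and clipped SGD with momentum have effective smoothness $\Omega(\sqrt{\varepsilon L\ell})$ for all constant hyperparameters. This holds on convex functions, even if the iterates are averaged.*

**Theorem 3 (informal).** *In high dimension, every deterministic algorithm that only observes gradients needs $\Omega((\ell+\varepsilon\nu)\Delta/(d\tau^2))$ steps.*

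These are proved in Appendices B and C. For $\nu\le\ell/\varepsilon$ the results compare as follows.

| Algorithm | Effective smoothness |
|---|---|
| Clipped gradient descent [1] | $O(\ell+\sqrt\varepsilon L)$ |
| Sign descent, AdaGrad, Adam [3–6] | $\tilde O(\ell+\varepsilon L)$ |
| Adam, with no moment or both moments clipped | $\Omega(\sqrt{\varepsilon L\ell})$ |
| **Algorithm 1, $p=2$** | $O(\ell+\varepsilon^4L)$ |
| **Algorithm 1, $p=1$** | $O(\ell)$, optimal |

At $L=\ell/\varepsilon^4$, clipping the numerator makes Adam faster by a factor $\Omega(\varepsilon^{-3/2})$ in the worst case. For $p=1$ the factor is $\Omega(\sqrt{\varepsilon L/\ell})$, which is unbounded even for fixed $\varepsilon$.

## 5 Conclusion

Clipping only the numerator bounds the average influence of each coordinate on the loss. This lets Adam nearly ignore a small set of badly conditioned coordinates, which neither normalization nor clipping achieves alone.

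The results have limits. The bad set is fixed, whereas [1] lets it depend on $x$. The threshold is fixed or capped, and $\lambda$ is tuned to it. Theorem 2 does not cover schedules or hyperparameters that depend on $\Delta$, and Theorem 1 uses neither. We do not know whether the exponent 4 is optimal for $p=2$, and we have run no experiments.

## A Convergence of Adam with a Clipped Numerator

Below, $c,C>0$ are absolute constants, $\kappa=L/\ell$, and $\|w\|_M^2=w^\top Mw$.

**Theorem 4.** *Let Assumption 1 hold, and let $g_t=\nabla f(x_t)+\xi_t$ with arbitrary errors $\xi_t$. Choose $\beta_1\in[0,1)$, $\theta=1-\beta_2\in(0,\frac12]$ and $0<\gamma\le(1-\beta_1)^2/(64\ell)$. Put $K=1$ if $p=1$ and $K=\theta^{-1/3}$ if $p=2$. Run Algorithm 1 with $\lambda=(K\tau)^p$ and $\eta=\gamma K\tau$. Then for every $T\ge1$, with $\Lambda=\log(\kappa T/\theta)$,*
$$\frac1T\sum_{t=1}^T\|\mathrm{clip}_\tau\nabla f(x_t)\|_2^2\le C_*\left[\frac{\Delta}{\gamma T}+\varepsilon d\tau^2\,(K+\theta\gamma L+\gamma\nu)\Big(1+\frac{\Lambda}{\theta T}\Big)+\frac1T\sum_{t=1}^T\|\xi_t\|_2^2\right],$$
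*where $C_*$ is an absolute constant.*

The bound holds on every trajectory, so for stochastic gradients one can take expectations.

**Corollary 5.** *Fix $\alpha\in(0,1]$ and $\beta_1$. Suppose gradients are exact and $q:=12C_*\varepsilon/\alpha\in(0,\frac12]$. Take $\theta=q^3$ if $p=2$, or $\theta=1/(2\kappa)$ if $p=1$, and take*
$$\gamma^{-1}=64\ell/(1-\beta_1)^2+q\nu+q\theta L .$$
*Then some iterate among the first*
$$O\Big(\frac{\Delta}{\gamma\alpha d\tau^2}+\frac1\theta\log\frac\kappa\theta\Big)$$
*is $(\alpha,\tau)$-stationary. Here $\gamma^{-1}=O(\ell+\varepsilon\nu+\varepsilon^4L)$ for $p=2$, and $\gamma^{-1}=O(\ell+\varepsilon\nu)$ for $p=1$.*

*Proof.* We have $K+\theta\gamma L+\gamma\nu\le2/q$. Once $\theta T\ge\Lambda$ and $T\ge3C_*\Delta/(\gamma\alpha d\tau^2)$, the bound in Theorem 4 is at most $\frac23\alpha d\tau^2$. A point that is not $(\alpha,\tau)$-stationary has $\|\mathrm{clip}_\tau\nabla f\|_2^2\ge\alpha d\tau^2$. ∎

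### A.1 A Descent Lemma with the Next Gradient

**Lemma 1.** *Let $x'=x-w$ and $\delta=\nabla f(x')-\nabla f(x)$. Then*
$$f(x')\le f(x)-\sum_{i\notin B}\Big[\partial_if(x)w_i-5\ell w_i^2+\frac{\delta_i^2}{16\ell}\Big]+\sum_{i\in B}\Big[|\partial_if(x')w_i|+\nu w_i^2-\frac{\delta_i^2}{8L}\Big].$$

*Proof.* The function $F=f+\frac12\|\cdot\|_N^2$ satisfies $0\preceq\nabla^2F\preceq2D$. By [18, Theorem 2.1.5], after a diagonal change of variables,
$$F(x)\ge F(x')+\nabla F(x')^\top w+\tfrac14\|\nabla F(x')-\nabla F(x)\|^2_{D^{-1}}.$$
The gradient difference is $\delta-Nw$. Since $N\preceq D$, we have $\|\delta-Nw\|_{D^{-1}}^2\ge\frac12\|\delta\|^2_{D^{-1}}-\|w\|_N^2$. Hence
$$f(x')\le f(x)-\nabla f(x')^\top w+\tfrac34\|w\|_N^2-\tfrac18\|\delta\|_{D^{-1}}^2 .$$
For good $i$, write $\partial_if(x')=\partial_if(x)+\delta_i$ and use $|\delta_iw_i|\le\delta_i^2/(16\ell)+4\ell w_i^2$. ∎

Write $\nabla_t=\nabla f(x_t)$, $\delta_t=\nabla_t-\nabla_{t-1}$ and $w_t=x_t-x_{t+1}$. Set $\nabla_t=g_t=\xi_t=0$ for $t\le0$. We may take $\xi_{T+1}=0$. For one coordinate, whose index we suppress, define
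$$V=\sum_{t=1}^{T+1}\delta_t^2,\qquad Z=\sum_{t=1}^T\xi_t^2,$$
$$\mathrm{Gain}=\sum_{t=1}^T(\nabla_tw_t-5\ell w_t^2)+\frac V{16\ell},\qquad \mathrm{Harm}=\sum_{t=1}^T(|\nabla_{t+1}w_t|+\nu w_t^2)-\frac V{8L}.$$
Sum Lemma 1 over $t\le T$. The extra terms $\delta_1=\nabla_1$ are covered by the standard bound $\|\nabla_1\|_{D^{-1}}^2\le2\Delta$. This gives
$$\sum_{i\notin B}\mathrm{Gain}_i\le\tfrac54\Delta+\sum_{i\in B}\mathrm{Harm}_i.\tag{1}$$

The rest of the proof treats one coordinate at a time. Define
$$a_t=(1+v_t/\lambda)^{1/p}\ge1,\qquad r_t=\frac{|g_t|}{K\tau a_{t-1}} .$$
Then $w_t=\gamma m_t/a_t$, $|m_t|\le\tau$, and
$$a_t^p=(1-\theta)a_{t-1}^p+\theta+\theta|g_t|^p/\lambda.\tag{2}$$
In particular,
$$(1-\theta)(1+\theta r_t^p)\le (a_t/a_{t-1})^p\le1+\theta r_t^p.\tag{3}$$

### A.2 Good Coordinates Keep Making Progress

**Lemma 2.** $\mathrm{Gain}\ge c\gamma\sum_{t\le T}\mathrm{clip}_\tau(\nabla_t)^2-2\gamma Z$.

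*Proof.* The claim is homogeneous, so take $\tau=1$. Let $\Phi$ be the Huber function, with $\Phi(0)=0$ and $\Phi'=\mathrm{clip}$. It is 1-smooth and satisfies $\Phi(s)\ge\frac12\min\{s^2,|s|\}$.

*Step 1: momentum.* Smoothness and the identity $\Phi(s')=s'\,\mathrm{clip}(s')-\frac12\mathrm{clip}(s')^2$ give
$$s\,\mathrm{clip}(s')\ge\Phi(s)+\tfrac12\mathrm{clip}(s')^2-\tfrac12(s-s')^2 .$$
We have $m_t=\sum_{j\ge0}\pi_j\,\mathrm{clip}(g_{t-j})$ with $\pi_j=(1-\beta_1)\beta_1^j$. By Jensen's inequality and $a_t\ge1$,
$$\nabla_tw_t\ge\frac{\gamma\Phi(\nabla_t)}{a_t}+\frac{w_t^2}{2\gamma}-\gamma\sum_{j\ge0}\pi_j\big[(\nabla_t-\nabla_{t-j})^2+\xi_{t-j}^2\big].$$
Now $\sum_{t\le T}(\nabla_t-\nabla_{t-j})^2\le j^2V$ and $\sum_j\pi_jj^2\le2/(1-\beta_1)^2$. The bound on $\gamma$ therefore yields
$$\mathrm{Gain}\ge\gamma\Big(\sum_{t\le T}\frac{\Phi(\nabla_t)}{a_t}+2V-Z\Big).\tag{4}$$

*Step 2: counting damped times.* Call $t$ *damped* if $a_t^p\ge4$, and let $b_t=\max\{a_t^p,4\}$. If $t$ is not damped, then $b_t\le b_{t-1}$. If $t$ is damped, then (2) gives
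$$\log\frac{b_t}{b_{t-1}}\le\theta\Big(-1+\frac1{b_{t-1}}+\frac{|g_t|^p}{K^pb_{t-1}}\Big)\le\theta\Big(-\frac12+r_t^p\,\mathbf 1\{|g_t|>1\}\Big).$$
Since $b_T\ge b_0$,
$$\#\{\text{damped }t\le T\}\le2\sum_{t\le T:\,|g_t|>1}r_t^p.\tag{5}$$

*Step 3: paying for damped times.* We show that each term in (5) is matched either by progress or by a change in the gradient. Let $U=\sum_{t\le T}(g_t-g_{t-1})^2$. Call $t$ *abrupt* if $r_t>2/\theta$ when $p=1$, or if $r_t>4K$ when $p=2$.

Suppose $t$ is not abrupt and $|g_t|>1$. Then $a_t\le5a_{t-1}$ by (3), and so
$$r_t^p\le4|g_t|/a_{t-1}\le40\,\Phi(g_t)/a_t .$$

Suppose $t$ is abrupt and $p=1$. Then $|g_{t-1}|\le a_{t-1}/\theta<|g_t|/2$, so $r_t\le g_t^2\le4(g_t-g_{t-1})^2$.

Suppose $t$ is abrupt and $p=2$. Let $n=\lceil K\rceil\le2K$. Since $\theta=K^{-3}$, we have $(1-\theta)^{n-1}\ge4^{-\theta K}\ge\frac14$ and $\theta n\ge K^{-2}$. Hence
$$K^2a_{t-1}^2\ge v_{t-1}\ge\frac1{4K^2}\min_{1\le j\le n}g_{t-j}^2 .$$
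So some $j\le n$ has $|g_{t-j}|\le2K^2a_{t-1}<|g_t|/2$. By Cauchy–Schwarz,
$$r_t^2\le\frac{g_t^2}{K^2}\le\frac{4n}{K^2}\sum_{s=t-n+1}^t(g_s-g_{s-1})^2 .$$

For either value of $p$, the sum of $r_t^p$ over abrupt times is thus at most $16U$.

*Step 4: conclusion.* At an undamped time, $\mathrm{clip}(g_t)^2\le8\Phi(g_t)/a_t$. At a damped time, $\mathrm{clip}(g_t)^2\le1$. By (5) and Step 3,
$$\sum_{t\le T}\mathrm{clip}(g_t)^2\le88\sum_{t\le T}\frac{\Phi(g_t)}{a_t}+32U .$$
We also have $\mathrm{clip}(\nabla_t)^2\le2\,\mathrm{clip}(g_t)^2+2\xi_t^2$, $\Phi(g_t)\le2\Phi(\nabla_t)+\xi_t^2$, and $U\le3V+6Z$. Therefore
$$\sum_{t\le T}\mathrm{clip}(\nabla_t)^2\le C\Big(\sum_{t\le T}\frac{\Phi(\nabla_t)}{a_t}+V+Z\Big).$$
Combining this with (4) proves the lemma. ∎

### A.3 Bad Coordinates Have Bounded Influence

**Lemma 3.** $\mathrm{Harm}\le C\gamma\tau^2(K+\theta\gamma L+\gamma\nu)(T+\Lambda/\theta)+4\gamma Z$.

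*Proof.* By (3) and $-\log(1-\theta)\le2\theta$,
$$\sum_{t=1}^{T+1}\log(1+\theta r_t^p)\le J:=4\theta T+\log a_{T+1}^p .$$
Call $t\in\{2,\dots,T+1\}$ a *spike* if $\theta r_t^p>4$. There are at most $J$ spikes.

If $t$ is not a spike, then $r_t\le1+r_t^p\le1+\frac3\theta\log(1+\theta r_t^p)$. So these $r_t$ sum to at most $4J/\theta$. At such times we use
$$|\nabla_tw_{t-1}|\le\gamma K\tau^2r_t+\gamma\tau|\xi_t| .$$

If $t$ is a spike, then $\theta|g_{t-1}|^p\le v_{t-1}\le(K\tau a_{t-1})^p<\theta|g_t|^p/4$. Hence $|g_t|\le2|g_t-g_{t-1}|$, and
$$|\nabla_tw_{t-1}|\le\gamma\tau\big(2|\delta_t|+3|\xi_t|+2|\xi_{t-1}|\big).$$
Here $2\gamma\tau|\delta_t|\le\delta_t^2/(16L)+16L\gamma^2\tau^2$.

Put $W=\gamma\tau^2(4K/\theta+16\gamma L)$. Summing both cases and using $5\tau|\xi|\le3\tau^2+3\xi^2$ gives
$$\mathrm{Harm}\le WJ-\frac V{16L}+(3+\gamma\nu)\gamma\tau^2T+3\gamma Z.\tag{6}$$

It remains to bound $\log a_{T+1}^p$. Let $X=V/(16L)+\gamma Z$ and $Y=(64LT+2/\gamma)/\tau^2$. Since $\max_{t\le T+1}g_t^2\le4TV+2Z\le\tau^2XY$,
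$$a_{T+1}^p\le2+XY\le(2+WY)(1+X/W).$$
Moreover $WY\le15(\kappa T/\theta)^2$. So $W\log a_{T+1}^p\le CW\Lambda+X$. Substituting into (6) cancels the term in $V$ and proves the lemma. ∎

*Proof of Theorem 4.* Insert Lemmas 2 and 3 into (1) and divide by $c\gamma T$. This bounds the contribution of the good coordinates. The bad coordinates add at most $\varepsilon d\tau^2$, which is absorbed because $K\ge1$. ∎

## B Lower Bound for Adam with Symmetric Clipping

Consider Algorithm 1 with $p=2$ and exact gradients, but with $\mathrm{clip}_{\tau'}(g_t)$ fed to *both* moments. We allow any $\tau'\in(0,\infty]$, $\eta,\lambda>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$, except that $\tau'=\infty$ and $\beta_2=1$ may not hold together. The case $\tau'=\infty$ is Adam, without bias correction as in [1]. The case $\beta_2=1$ is clipped SGD with momentum. Let $\rho=(1-\beta_1)/(1+\beta_1)$.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $4\mid d$, let $k=\varepsilon d\le d/2$ be a positive even integer, and suppose $\bar L:=c_0\rho\sqrt{\varepsilon L\ell}\ge\ell$. Fix $\tau>0$ and any hyperparameters as above. For every sufficiently large $\Delta$, there are a convex $f$ and a point $x_1$ satisfying Assumption 1 such that, whenever*
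$$T\le\frac{\bar L\Delta}{12\,d\tau^2},$$
*no convex combination of $x_1,\dots,x_T$ is $(\frac14,\tau)$-stationary.*

If steps are short, a linear function is already hard. If steps are long, we make the bad coordinates oscillate and couple that oscillation into the good coordinates.

*Proof.* Write $\bar s=\min\{s,\tau'\}$ for a slope $s>0$, and define
$$h_t(s)=\frac{\eta\bar s}{\sqrt{(1-\beta_2^t)\bar s^2+\lambda}} .$$
This function is **nondecreasing in $s$**, which is the property that numerator clipping breaks. Also $h_{t+1}\le h_t\le\sqrt2\,h_{t+1}$, and the limit $h_\infty$ is bounded and continuous.

*The objective.* Let $\mu$ be the convolution of the maximum on $\mathbb R^4$ with a smooth even probability density supported in the ball of radius $\frac12$. Then $\mu$ is convex, its Hessian is bounded, and $\max y\le\mu(y)\le\max y+1$. Its gradient is a probability vector, whose $j$-th entry vanishes when $y_j\le\max y-1$.

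For linear functions $P_0,P_+,P_-$ and a number $s\ge2\tau$ chosen below, set
$$f=\omega\,\mu\big((P_0,P_+,P_-,-\Delta/2)/\omega\big),\qquad\omega=\frac{ds^2}{8c_0\ell}.$$
We will have $\|\nabla P_j\|^2_{D^{-1}}\le66ds^2/\ell$. Hence $0\preceq\nabla^2f\preceq D$ if $c_0\le\frac1{10}$ is small enough.

Split $B$ into groups $B_1,B_2$ of size $k/2$, and choose disjoint good groups $G_+,G_-$ of size $d/4$. Let $y_1,y_2,y_+,y_-$ be the averages of $x$ over these four groups. Coordinates within a group start equal and stay equal. We start with $y_\pm=0$.

*Case 1: $h_\infty(2\tau)\le2\tau/\bar L$.* Take $s=2\tau$ and $P_0=P_\pm=u:=\frac d4\tau y_+$. Under the constant gradient $\nabla u$, each step on $G_+$ is at most $h_t(2\tau)$. So
$$u(x_t)\ge-3td\tau^2/\bar L-C'\quad\text{for all }t,\tag{7}$$
where $C'$ does not depend on $t$ or $\Delta$. For large $\Delta$, this gives $u\ge-\Delta/2+\omega$ on the convex hull of $x_1,\dots,x_T$. There $\nabla f=\nabla u$. Also $f(x_1)-\inf f\le\omega+\Delta/2\le\Delta$, which proves the claim.

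*Case 2: $h_\infty(2\tau)>2\tau/\bar L$.* Choose $s>2\tau$ with $h_\infty(s)=s/\bar L$, and put $A=s\sqrt{L/(\varepsilon\ell)}$. Define the linear functions by their slopes in each coordinate, with slope zero outside the four groups:

| | $B_1$ | $B_2$ | $G_+$ | $G_-$ |
|---|---|---|---|---|
| $P_0$ | $\bar A/(1+\beta_1)$ | $8A$ | $s+\tau$ | $0$ |
| $P_-$ | $-A$ | $0$ | $-s+\tau$ | $-s-\tau$ |
| $P_+$ | $A$ | $0$ | $s+\tau$ | $s-\tau$ |

Thus $P_\pm=u\pm z$, where
$$u=\tfrac d4\tau(y_+-y_-),\qquad z=\tfrac k2Ay_1+\tfrac d4s(y_++y_-).$$
We feed the algorithm the gradients $\nabla P_0,\nabla P_-,\nabla P_+,\nabla P_-,\dots$, and then check that they are the true gradients of $f$.

*Motion of $B_1$.* By induction, $m_t=(-1)^{t-1}\rho\bar A$. The sequence $v_t$ is nondecreasing and concave for $t\ge1$, and lies between $\frac14$ and $1$ times $(1-\beta_2^t)\bar A^2$. So the step is $(-1)^{t-1}H_t$, where $H_t$ is nonincreasing and convex, and $\rho h_t(A)\le H_t\le2\rho h_t(A)$. Define
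$$\zeta_t=\tfrac12H_t+\tfrac12\sum_{j\ge0}(-1)^j(H_{t+j}-H_{t+j+1}).$$
The series alternates and its terms decrease to zero, so $H_t/2\le\zeta_t\le H_t$. Also $\zeta_t+\zeta_{t+1}=H_t$. Starting from $y_1=\zeta_1$, we therefore have $y_1=(-1)^{t-1}\zeta_t$ at time $t$.

*Motion of $B_2$.* The first step is at least $\rho h_1(A)$, and later steps are nonnegative. Start from $y_2=\rho h_1(A)/2$. Then $y_2\le-\rho h_1(A)/2$ for $t\ge2$.

*Motion of $G_\pm$.* Let $w_t$ be the step on $G_+$, with $w_0=0$. The gradients on $G_-$ are those on $G_+$, negated and delayed by one step. So at time $t$,
$$y_+=-\sum_{j<t}w_j,\qquad y_++y_-=-w_{t-1}.$$
Let $b_\pm=\min\{s\pm\tau,\tau'\}$, so that $b_-\le b_+\le3b_-$. On $G_+$, the value $v_t$ lies between $(1-\beta_2^t)b_-^2$ and $(1-\beta_2^t)b_+^2$. We need three consequences.

(a) We have $|w_t|\le3h_t(s-\tau)\le5h_{t+1}(A)$.

(b) For odd $t$, induction on $m_{t+2}=\beta_1^2m_t+(1-\beta_1)(b_+-\beta_1b_-)$ gives $m_t\ge\rho b_+$. Hence $-m_{t+1}\le\rho b_-\le(b_-/b_+)m_t$. Since $v_{t+1}\ge(b_-/b_+)^2v_t$, we get $w_t\ge0$ and $w_t+w_{t+1}\ge0$. So $y_+\le0$ at all times.

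(c) As $t\to\infty$, $m_t+m_{t+1}\to b_+-b_-$. The limit points of the denominators $e_t=\sqrt{v_t+\lambda}$ lie in $[e,\,eb_+/b_-]$, where $e=\eta b_-/h_\infty(s-\tau)$. Writing
$$\frac{w_t+w_{t+1}}\eta=\frac{m_t+m_{t+1}}{e_{t+1}}+m_t\Big(\frac1{e_t}-\frac1{e_{t+1}}\Big)$$
and using $|m_t|\le b_+$, we obtain
$$\limsup_t\,(w_t+w_{t+1})\le\frac{2\eta(b_+-b_-)}e\le\frac{4\tau}{s-\tau}\,h_\infty(s)\le\frac{8\tau}{\bar L}.$$
So (7) holds in this case too. For large $\Delta$, we again have $u\ge-\Delta/2+\omega$ on the convex hull of $x_1,\dots,x_T$. Since $\max\{P_+,P_-\}\ge u$, the constant piece has zero weight there.

*The gradients are the true ones.* Let $M_t=kA\rho h_t(A)$. We have $kA\rho=ds\bar L/(c_0\ell)\ge10ds$ and $h_t(A)\ge s/\bar L$. With (a), this gives
$$M_t\ge8\omega,\qquad\tfrac14M_t\le\tfrac k2A\zeta_t\le M_t,\qquad\tfrac d4s|w_{t-1}|\le\tfrac18M_t .$$
Therefore $(-1)^{t-1}z(x_t)\ge\omega$. At $t=1$ we have $2M_1\le P_0\le3M_1$ and $P_\pm\le M_1$. At $t\ge2$, (b) gives
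$$P_0-u\le M_1-2M_1+\tfrac d4\big[(s-\tau)y_++\tau(y_++y_-)\big]\le0 .$$
So at each time $t\le T$ the intended piece exceeds all others by at least $\omega$, and its gradient is $\nabla f(x_t)$. Also $f(x_1)-\inf f\le3M_1+\omega+\Delta/2\le\Delta$ for large $\Delta$.

Finally, on the convex hull of the iterates, $\nabla f$ is a convex combination of the three rows of the table. In each row, the slope on $G_+$ exceeds the slope on $G_-$ by at least $2\tau$. So on one of these two groups, all $d/4$ partial derivatives have magnitude at least $\tau$. ∎

## C Lower Bound for Deterministic Gradient Methods

**Theorem 7.** *Suppose $0<\varepsilon\le\frac12$, $\Delta\ge260\,d\tau^2/\ell$, and*
$$T\le\frac{(\ell+\varepsilon\nu)\Delta}{1100\,d\tau^2},\qquad d\ge\frac\nu\ell\log(2T).$$
*For every deterministic algorithm that starts at $x_1=0$ and only observes gradients, there is an $f$ satisfying Assumption 1 whose gradient equals $-\tau\mathbf 1$ at each of the first $T$ queries. In particular, none of these queries is $(\alpha,\tau)$-stationary for any $\alpha\le1$.*

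*Proof.* Answer $-\tau\mathbf 1$ to every query, and let $x_1,\dots,x_T$ be the resulting queries. Let $Q_i=\{x_{t,i}:t\le T\}$ and $s_+=\max\{s,0\}$. Define
$$\chi_i^{b,M}(s)=\int_0^{s_+}\min\{b,\,M\operatorname{dist}(u,Q_i)\}\,du .$$
Its derivative is $M$-Lipschitz and vanishes on $Q_i$. Each point of $Q_i$ removes at most a triangle of area $b^2/M$ from the integral. Hence $\chi_i^{b,M}(s)\ge\max\{0,\,bs_+-Tb^2/M\}$.

Put $R=2T\tau^2/\ell$ and
$$\varphi_i(s)=-\tau s+\chi_i^{\tau,\ell/2}(s)\ge-\min\{\tau s_+,R\}.$$
If $\varepsilon\nu<\ell$, then $f(x)=\sum_i\varphi_i(x_i)$ works, because $dR\le\Delta$.

Now suppose $\varepsilon\nu\ge\ell$. Let $y_{t,i}=\min\{\tau(x_{t,i})_+/R,\,1\}$. Put each coordinate in $B$ independently with probability $\varepsilon/4$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac\varepsilon8\sum_iy_{t,i}-\sum_{i\in B}y_{t,i}\Big)\le1 .$$
By Markov's inequality and a union bound, some $B$ satisfies $|B|\le\varepsilon d$ and
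$$\sum_{i\in B}y_{t,i}\ge\frac\varepsilon8\sum_iy_{t,i}-\log(2T)\quad\text{for all }t\le T .$$
Fix this $B$, and let
$$F(x)=\sum_i\varphi_i(x_i)+\sum_{i\in B}\chi_i^{8\tau/\varepsilon,\;\nu/4}(x_i).$$
Then $F(0)=0$ and $\nabla F(x_t)=-\tau\mathbf 1$. Since $\nu\ge2\ell$, we have $-N/2\preceq\nabla^2F\preceq N/2$. The rise in the bad coordinates offsets the fall in the others:
$$F(x_t)\ge-\frac{8R\log(2T)}\varepsilon-\frac{256\,Td\tau^2}{\varepsilon\nu}\ge-\frac{272\,Td\tau^2}{\varepsilon\nu}\ge-\frac\Delta2 .$$

Choose a nondecreasing convex $C^2$ function $\sigma\ge-\Delta$ with $\sigma(s)=s$ for $s\ge-\Delta/2$ and $\sigma''\le2/\Delta$. Set $f=\sigma\circ F$, which has the same gradients as $F$ at the queries. Its Hessian is $\sigma'\nabla^2F+\sigma''\nabla F\nabla F^\top$. Since $\|\nabla F\|_{D^{-1}}^2\le65\,d\tau^2/\ell$, the second term lies between $0$ and $D/2$. So $f$ satisfies Assumption 1. ∎
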